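# How Much Can Coding Gain over Treating Interference as Noise When Signals Are Randomly Scaled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian networks with $K$ single-antenna receivers in which every link is scaled, in every time slot, by a fresh random coefficient. The coefficients are i.i.d. with bounded density and finite variance, and only the receivers know them. The baseline gives each scheduled receiver one freely chosen transmitter, controls power, and treats interference as noise. For arbitrary link strengths and any number of cooperating transmitters, we prove that no code, linear or not, achieves more than $1+\frac12+\dots+\frac1K$ times the sum generalized degrees of freedom of this baseline. On some networks the ratio is at least $1+\frac12\lfloor\log_2K\rfloor$. The proof rests on an entropy counterpart of the rank-loss condition for matrices with randomly scaled rows. We apply it to topological interference management under the same fading model. With cooperation, interference avoidance achieves the whole degrees of freedom region of every topology within a factor $O(\log^2K)$. With fixed transmitter–receiver pairs, the symmetric degrees of freedom are at most $2/\sqrt{\chi_f}$, where $\chi_f$ is the fractional chromatic number of the conflict graph. Explicit topologies come within a factor $4$ of this bound.

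## I. Introduction

Let $M$ transmitters choose vectors $X_1,\dots,X_M\in\mathbb R^n$, and let each of $K$ receivers observe a noisy version of $\sum_i a_{ji}\Lambda_{ji}X_i$. The amplitudes $a_{ji}$ are known to everyone. The matrices $\Lambda_{ji}$ are diagonal, with independent random entries that the transmitters do not see. The simplest way to run this network is to schedule some receivers, give each its own transmitter, set the powers, and treat interference as noise (TIN). A code can do much more. It can spread a message over many transmitters and slots, repeat symbols so that receivers can cancel them, and align interference. Our question is: on an arbitrary network, by what factor can the best code beat the simple scheme?

The question grows out of the work of Naderializadeh, El Gamal and Avestimehr [1]. They determined when $[\Lambda_1B_1\ \cdots\ \Lambda_KB_K]$ almost surely loses rank. It happens when the column spans crowd into a *sparse subspace*, that is, into the vectors supported on some set of slots. They applied this condition to linear schemes on special classes of topologies, and left arbitrary topologies for future work. We treat arbitrary networks and arbitrary codes, and ask for the degrees of freedom (DoF) up to a factor.

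Some special cases are understood. If all links are present and equally strong, nothing is gained [2]. Chan, Wang and Jafar [3] introduced the study of extremal gains over TIN. They keep the transmitter–receiver pairing fixed and restrict the link strengths to one of three weak-interference regimes. The largest gains are $3/2$, $2-1/K$ and $\Theta(\log K)$, respectively. The first regime is the one in which TIN is optimal without cooperation [4].

In this paper we show that once TIN may choose which transmitter serves which receiver, a logarithmic bound holds with no restriction on the link strengths. The gain in sum generalized degrees of freedom (GDoF) never exceeds the $K$th harmonic number. This is the correct order of growth.

The proof has five steps. In the first three, we attach to each receiver a threshold in every slot. The signal levels below the thresholds play the role of the sparse subspace of [1]. We call the digits of the individual inputs that arrive above the thresholds the *view* of the receiver. The view determines the message, and it has so little entropy that it fits into the levels it occupies.

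In the fourth step, we take any set of receivers and consider the part of each view that no other member of the set shares. Slot by slot, the sizes of these private parts can be delivered by TIN. In the last step, we remove the receivers one at a time, which produces the harmonic sum.

Our application is topological interference management (TIM), where each link is either present or absent. Jafar [5] introduced this problem and related it to index coding for slowly varying channels. For fast fading, retransmission schemes and outer bounds were developed in [6]. Davoodi and Jafar [7] determined, for arbitrary codes, which topologies allow half a DoF per user. Transmitter cooperation was studied by Yi and Gesbert [8]. When every link carries its own message, interference avoidance is exactly optimal if and only if the topology is chordal bipartite [9].

We obtain two results that cover every topology. First, with cooperation, the sum DoF lies between $\nu$ and $\nu(1+\ln(K/\nu))$, where $\nu$ is the size of a largest induced matching. The whole DoF region is then within a factor $O(\log^2K)$ of avoidance.

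Second, with fixed pairs as in [1], a symmetric DoF of $d$ is achievable only if avoidance achieves $d^2/4$. As a consequence, the largest gain over avoidance among $K$-user topologies is of order $\sqrt K$. Sending each symbol twice attains this order.

## II. Problem Formulation and Main Result

Transmitter $i$ reaches receiver $j$ with strength $\alpha_{ji}\ge0$, and $\alpha_{\max}=\max_{j,i}\alpha_{ji}>0$. For $P>1$, put $a_{ji}=P^{\alpha_{ji}/2}$ if $\alpha_{ji}>0$, and $a_{ji}=0$ otherwise. In slot $t$, receiver $j$ observes

$$Y_j(t)=\sum_{i=1}^M a_{ji}\,g_{ji}(t)\,X_i(t)+Z_j(t).$$

The real coefficients $g_{ji}(t)$ are i.i.d. over $(j,i,t)$. They have a density bounded by $f_0$ and a finite second moment. Their collection $\Lambda$ is known to the receivers only. The noises are i.i.d. standard Gaussian.

Receiver $j$ wants a uniform message $W_j$. The messages, the coefficients and the noises are independent. Unless stated otherwise, each codeword $X_i\in\mathbb R^n$ may be any function of $W=(W_1,\dots,W_K)$ with $\mathbb E\|X_i\|^2\le n$. Achievable rates are defined by vanishing average error probability.

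Let $\lambda=\frac12\log P$. The GDoF region $\mathcal D$ consists of the limit points of $(R_1,\dots,R_K)/\lambda$ over achievable rate tuples as $P\to\infty$. The sum GDoF is $D_\Sigma=\sup_{d\in\mathcal D}\sum_jd_j$.

**Notation.** We write $\log$ for $\log_2$, $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$ and $\eta_K=\sum_{k=1}^K1/k$. An empty maximum is $0$. For a nonnegative vector $s$, $|s|$ is the sum of its entries. Vectors are compared entrywise, and a subscript that is a set denotes a subtuple. In Section III, constants in $O(\cdot)$ depend only on $K$, $M$ and the fading law.

**Definition 1.** A *TIN configuration* consists of a set $J\subseteq[K]$, distinct transmitters $i(j)$ for $j\in J$, and power back-offs $r_j\ge0$. It gives receiver $j\in J$ the value

$$d_j=\Big(\alpha_{j,i(j)}-r_j-\max_{k\in J\setminus\{j\}}\big(\alpha_{j,i(k)}-r_k\big)^+\Big)^+.\tag{1}$$

The largest possible $\sum_{j\in J}d_j$ is denoted by $D_{\rm TIN}=D_{\rm TIN}(\alpha)$.

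Our main result is the following.

**Theorem 1.** *Every network of the above form satisfies*

$$D_{\rm TIN}\ \le\ D_\Sigma\ \le\ \sum_{k=1}^K\min\Big(\alpha_{\max},\frac{D_{\rm TIN}}k\Big)\ \le\ \eta_K\,D_{\rm TIN}.\tag{2}$$

*For every $K$, some network with $K$ receivers has $D_\Sigma\ge\big(1+\frac12\lfloor\log K\rfloor\big)D_{\rm TIN}$.*

**Example 1.** Let $K=2$. One transmitter reaches both receivers with strength $1$. Each receiver also has a transmitter of strength $\frac12$ that it alone hears. Here $D_{\rm TIN}=1$. If all three transmitters send $\frac12$ GDoF and the common stream is decoded first, the total is $\frac32=\eta_2$. Thus the factor in (2) is exact for two receivers.

**Remark 1.** The quantity $D_{\rm TIN}$ involves no code, block length or fading law. The two factors in Theorem 1 have a ratio tending to $2\ln2\approx1.39$. We do not determine the exact leading constant.

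**Remark 2.** The proof also applies at finite $P$. It bounds the sum capacity by $\eta_KD_{\rm TIN}\lambda+c\log(2+\alpha_{\max}\lambda)$, where $c$ depends only on $K$, $M$ and the fading law.

**Remark 3.** For general strengths, the bound cannot extend to all weighted sums. With one transmitter and $\alpha_{j1}=2^j$, superposition coding achieves $\sum_j2^{-j}d_j\ge K/2$, while the baseline achieves $1$. Section IV gives a bound on the whole region when the strengths are $0$ or $1$.

## III. Proof of the Main Result

The first inequality in (2) follows from Gaussian codebooks with powers $P^{-r_j}$. They achieve rates $d_j\lambda-O(1)$, because $\mathbb E\log g^2>-\infty$ and $\mathbb Eg^2<\infty$. The last assertion of the theorem is proved in Appendix A. We now prove the converse.

Fix $P$ and an achievable rate tuple. By Fano's inequality, there is a code of some length $n$ such that

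$$m_j:=H(W_j)\ge nR_j\quad\text{and}\quad H(W_j\mid Y_j,\Lambda)\le n\qquad(j\in[K]).\tag{3}$$

Put $b_{ji}=\lceil\alpha_{ji}\lambda\rceil$ and $L=\max b_{ji}\ge1$. Then $a_{ji}\le2^{b_{ji}}$, and $a_{ji}>2^{b_{ji}-1}$ whenever $b_{ji}\ge1$. For a threshold vector $s\in\{0,\dots,L\}^n$, define

$$V_j^s=\Big(\big\lfloor2^{\,b_{ji}-s(t)}X_i(t)\big\rfloor\Big)_{i\in[M],\,t\in[n]},\qquad F=\big(\lfloor X_i(t)\rfloor\big)_{i\in[M],\,t\in[n]}.$$

For integers $e\le e'$, the number $\lfloor2^ex\rfloor$ is a function of $\lfloor2^{e'}x\rfloor$. Hence raising $s$ makes $V_j^s$ coarser, and entries with $b_{ji}\le s(t)$ are functions of $F$.

### A. Step 1: Choosing the Thresholds

We first bound the entropy of the interference from below. The collision estimate is the one behind the aligned image sets method [2]. It is also related to the energy method for projections of product sets [10]. Here we let the best threshold depend on the transmitted messages.

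**Lemma 1.** *There are threshold vectors $s_1,\dots,s_K$, each a function of $W$, with the following property. If $\sigma=(F,s_1,\dots,s_K)$ and $V_j=V_j^{s_j}$, then for every $j$,*

$$h(Y_j\mid W_j,F,\Lambda)\ \ge\ \mathbb E|s_j|+H(V_j\mid W_j,\sigma)-O(n\log(L+1)).$$

*Proof.* Fix $j$. For a message tuple $w$, let $\mu_w$ be the law of $W$ given $W_j=w_j$ and $F=F(w)$. Let $C_s(w)$ be the set of $w'$ with $V_j^s(w')=V_j^s(w)$. Let $C_s^*(w)$ be the set of $w'$ for which these two arrays differ by at most $1$ in every entry. Choose $s_j(w)$ to attain

$$q(w)=\max_s\ 2^{-|s|}\mu_w(C_s(w))>0.$$

Let $\pi$ be the conditional density of $Y_j$ given $(W_j,F,\Lambda)$, evaluated at $Y_j$. Write $\varphi$ for the standard Gaussian density and $\Delta=X(w)-X(w')$. By independence across slots,

$$\mathbb E[\pi\mid W=w]=\sum_{w'}\mu_w(w')\prod_{t=1}^n\mathbb E\,\varphi\Big(Z_j(t)+\sum_ia_{ji}g_{ji}(t)\Delta_i(t)\Big).\tag{4}$$

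Fix $w'$ in the support of $\mu_w$, so that every $|\Delta_i(t)|<1$. Let $s(t)$ be the least nonnegative integer with $2^{b_{ji}}|\Delta_i(t)|\le2^{s(t)}$ for all $i$. Then $s(t)\le L$ and $w'\in C_s^*(w)$.

If $s(t)\ge1$, some $i$ has $2^{b_{ji}}|\Delta_i(t)|>2^{s(t)-1}$. This forces $b_{ji}\ge1$, so $a_{ji}|\Delta_i(t)|>2^{s(t)-2}$. Integrating over this $g_{ji}(t)$ alone bounds the $t$th factor in (4) by $4f_02^{-s(t)}$. If $s(t)=0$, the factor is at most $1$. With $c_0=\max(1,4f_0)$, we obtain

$$\mathbb E[\pi\mid W=w]\le c_0^n\sum_s2^{-|s|}\mu_w(C^*_s(w))\le c_0^n\,q(w)\sum_s\frac{\mu_w(C^*_s(w))}{\mu_w(C_s(w))}.$$

For fixed $s$, the last ratio has mean at most $3^{nM}$ over $w$. Indeed, given $(W_j,F)$, its mean is the sum of $\mu_w(C_s^*)$ over the cells $C_s$ of positive mass, and each cell lies in at most $3^{nM}$ of these neighborhoods. Therefore

$$\mathbb E[\pi/q(W)]\le\big(c_03^M(L+1)\big)^n.$$

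Jensen's inequality now gives

$$h(Y_j\mid W_j,F,\Lambda)=-\mathbb E\log\pi\ \ge\ \mathbb E|s_j|-\mathbb E\log\mu_W(C_{s_j}(W))-O(n\log(L+1)).$$

Given $(W_j,\sigma)$, both $s_j$ and $\mu_W$ are fixed. The term $-\mathbb E\log\mu_W(C_{s_j}(W))$ is thus a conditional cross-entropy for $V_j$, and it is at least $H(V_j\mid W_j,\sigma)$. ∎

### B. Step 2: The Entropy of a View

We call $V_j$ the view of receiver $j$. The next lemma uses decodability. It says that raising the thresholds hides, in total, no more information about the view and the message than the number of levels removed.

**Lemma 2.** *Let $s$ be a threshold vector that is a function of $\sigma$ and satisfies $s\ge s_j$. Then*

$$H(W_j,V_j\mid V_j^s,\sigma)\le\mathbb E\big(|s|-|s_j|\big)+O(n\log(L+1)).$$

*Proof.* Write $V'=V_j^s$. The pair $(V',\sigma)$ determines each $a_{ji}X_i(t)$ to within $2^{s(t)}$. After we subtract a function of $(V',\sigma,\Lambda)$, the output $Y_j(t)$ therefore has second moment at most $(M^2\mathbb Eg^2+1)4^{s(t)}$ given $\sigma$. The Gaussian entropy bound yields

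$$h(Y_j\mid V',\sigma,\Lambda)\le\mathbb E|s|+O(n).$$

By (3) and the independence of $\Lambda$ and $W$, we have $I(W_j;Y_j\mid V',\sigma,\Lambda)\ge H(W_j\mid V',\sigma)-n$. Hence

$$h(Y_j\mid W_j,V',\sigma,\Lambda)\le\mathbb E|s|-H(W_j\mid V',\sigma)+O(n).\tag{5}$$

Revealing $(\sigma,V')$ lowers the entropy of $Y_j$ by at most the conditional entropy of $(\sigma,V')$. Since $H(\sigma\mid F)\le Kn\log(L+1)$,

$$h(Y_j\mid W_j,F,\Lambda)\le h(Y_j\mid W_j,V',\sigma,\Lambda)+H(V'\mid W_j,\sigma)+Kn\log(L+1).\tag{6}$$

Combining (5), (6) and Lemma 1 gives

$$H(V_j\mid W_j,\sigma)-H(V'\mid W_j,\sigma)+H(W_j\mid V',\sigma)\le\mathbb E\big(|s|-|s_j|\big)+O(n\log(L+1)).$$

Because $V'$ is a function of $(V_j,\sigma)$, the left side equals $H(W_j,V_j\mid V',\sigma)$. ∎

### C. Step 3: Freezing the Thresholds

The variable $\sigma$ carries little information, so we can fix its value.

**Lemma 3.** *There are a value of $\sigma$ and a number $\delta=O(n\log(L+1))$ such that, under the law of $W$ conditioned on this value,*

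$$H(W)\ge\sum_jm_j-\delta,\tag{C1}$$

*and, for every $j$ and every threshold vector $s\ge s_j$,*

$$H(W_j,V_j\mid V_j^s)\le|s|-|s_j|+\delta.\tag{C2}$$

*Proof.* An integer random variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. The power constraint and concavity give $H(F)=O(n)$. Hence $H(\sigma)=O(n\log(L+1))$.

Let $H_\sigma$ denote entropy conditioned on a particular value of $\sigma$. Put

$$\delta_0(\sigma)=\sum_jm_j-H_\sigma(W),\qquad\delta_j(\sigma)=\max_{s\ge s_j}\Big(H_\sigma(W_j,V_j\mid V_j^s)-|s|+|s_j|\Big).$$

All these numbers are nonnegative, and $\mathbb E\delta_0=H(\sigma)$. Lemma 2, applied to the maximizing $s$, gives $\mathbb E\delta_j=O(n\log(L+1))$. Choose a value of $\sigma$ at which $\delta_0+\dots+\delta_K$ is at most its mean. ∎

From now on, all entropies refer to this conditional law. In particular, $F$ and $s_1,\dots,s_K$ are constants. The choices $s=s_j$ and $s\equiv L$ in (C2) give

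$$H(W_j\mid V_j)\le\delta,\qquad H(V_j)\le nL+\delta.\tag{7}$$

### D. Step 4: From Views to Power Control

This step converts an arbitrary code into TIN configurations. We write $D_{\rm TIN}(b)$ for the quantity in Definition 1 with $b$ in place of $\alpha$.

**Lemma 4.** *For every $S\subseteq[K]$,*

$$\sum_{j\in S}H(V_j\mid V_{S\setminus\{j\}})\le nD_{\rm TIN}(b)+K\delta.$$

*Proof.* For $j\in S$, define

$$\rho_{ji}(t)=\max_{k\in S\setminus\{j\}}\big(b_{ki}-s_k(t)\big)^+,\qquad u_j(t)=\max_{i}\big(b_{ji}-s_j(t)-\rho_{ji}(t)\big)^+.$$

Since $F$ is constant, the other views in $S$ determine $\lfloor2^{\rho_{ji}(t)}X_i(t)\rfloor$. Also, $s_j(t)+u_j(t)\le L$ and $b_{ji}-s_j(t)-u_j(t)\le\rho_{ji}(t)$ for all $i$. Hence $V_j^{s_j+u_j}$ is a function of $V_{S\setminus\{j\}}$, and (C2) gives

$$H(V_j\mid V_{S\setminus\{j\}})\le|u_j|+\delta.$$

It remains to show that $\sum_{j\in S}u_j(t)\le D_{\rm TIN}(b)$ for each $t$. Fix $t$ and drop it from the notation. Let $J=\{j\in S:u_j>0\}$. For $j\in J$, let $i(j)$ attain the maximum defining $u_j$, and put $r_j=\rho_{j,i(j)}\ge0$.

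The transmitters $i(j)$ are distinct, because $u_j>0$ makes $j$ the unique maximizer of $b_{k,i(j)}-s_k$ over $k\in S$. We thus have a TIN configuration. The signal level at receiver $j$ is

$$b_{j,i(j)}-r_j=s_j+u_j.$$

For $k\in J\setminus\{j\}$, the definition of $r_k$ gives $r_k\ge b_{j,i(k)}-s_j$. So every interferer at receiver $j$ satisfies

$$\big(b_{j,i(k)}-r_k\big)^+\le s_j.$$

By (1), receiver $j$ obtains at least $u_j$. ∎

### E. Step 5: Removing One Receiver at a Time

The last step compares a total with its private parts. A similar logarithmic loss occurs in the unique coverage problem [11].

Start with $S=[K]$. When $|S|=k$, Lemma 4 and (7) provide a receiver $j\in S$ with

$$H(V_j\mid V_{S\setminus\{j\}})\le n\min\big(L,D_{\rm TIN}(b)/k\big)+K\delta.$$

Remove it from $S$ and repeat. By the chain rule,

$$H(V_{[K]})\le n\sum_{k=1}^K\min\big(L,D_{\rm TIN}(b)/k\big)+K^2\delta.$$

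On the other hand, (C1) and (7) give $\sum_jm_j\le H(V_{[K]})+(K+1)\delta$. Therefore

$$\sum_jR_j\le\sum_{k=1}^K\min\big(L,D_{\rm TIN}(b)/k\big)+O(\log(L+1)).$$

Since $\alpha_{ji}\lambda\le b_{ji}\le\alpha_{ji}\lambda+1$, we have $L\le\alpha_{\max}\lambda+1$. By (1), we also have $D_{\rm TIN}(b)\le\lambda D_{\rm TIN}(\alpha)+K$. This proves Remark 2. Dividing by $\lambda$ and letting $P\to\infty$ proves (2). ∎

## IV. Application to Topological Interference Management

### A. System Model and Problem Overview

A *topology* is a network with all $\alpha_{ji}\in\{0,1\}$. Its GDoF are called DoF. Let $N_j=\{i:\alpha_{ji}=1\}$. We consider two modes, and in each we specify the set $Q_j$ of transmitters that may serve receiver $j$.

- **Cooperation.** Every transmitter knows every message, and $Q_j=N_j$.
- **Fixed pairs.** As in [1], $M=K$, $j\in N_j$, and $X_j$ depends only on $W_j$. Here $Q_j=\{j\}$.

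A set $J$ of receivers is *schedulable* if there are transmitters $i(j)\in Q_j$ such that $i(k)\notin N_j$ for all distinct $j,k\in J$. The links used then form an induced matching. *Interference avoidance* time-shares between schedulable sets. It achieves the convex hull $\mathcal A$ of their indicator vectors. This polytope is closed under decreasing coordinates within the nonnegative orthant.

We compare $\mathcal D$ with $\mathcal A$ in two ways. The first bound depends logarithmically on $K$ and concerns cooperation. The second does not depend on $K$ and holds in both modes.

### B. Topologies with Cooperating Transmitters

Let $\nu$ be the size of a largest schedulable set under cooperation.

**Theorem 2.** *With cooperation, every topology satisfies*

$$\nu\le D_\Sigma\le\nu\Big(1+\ln\frac K\nu\Big)\qquad\text{and}\qquad\mathcal A\subseteq\mathcal D\subseteq\eta_K^2\,\mathcal A.$$

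*For all integers $c,k\ge1$, there is a topology with $K=c2^k$ and $\nu=2c$ for which $D_\Sigma\ge\frac\nu8\log\frac{2K}\nu$.*

*Proof.* We first show that $D_{\rm TIN}=\nu$. Full power on an induced matching gives $D_{\rm TIN}\ge\nu$.

Conversely, take any TIN configuration. For each receiver with $d_j>0$, write $d_j=y_j-z_j$, where $y_j=1-r_j$ and $z_j$ is the interference term in (1). If $j$ hears $i(k)$ with $k\ne j$, then $z_j\ge y_k$, so the intervals $(z_j,y_j]$ and $(z_k,y_k]$ are disjoint. The intervals containing any given point of $(0,1]$ therefore belong to a schedulable set. Their total length is at most $\nu$.

Theorem 1 now gives

$$D_\Sigma\le\sum_{k=1}^K\min(1,\nu/k)\le\nu\big(1+\ln(K/\nu)\big).$$

For the region, discard receivers that hear nothing. Take $d\in\mathcal D$ and weights $w_j\ge0$, and put $B=\max_{x\in\mathcal A}\sum_jw_jx_j$. The set $S_y=\{j:w_j>y\}$ has no schedulable subset larger than $\min(K,\lfloor B/y\rfloor)$.

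Apply Theorem 1 to the receivers in $S_y$. The other messages can be fixed to values that do not increase the error probability. We obtain

$$\sum_jw_jd_j=\int_0^\infty\sum_{j\in S_y}d_j\,dy\le\eta_K\int_0^\infty\min\big(K,\lfloor B/y\rfloor\big)\,dy=\eta_K^2B.$$

As this holds for all nonnegative weights, $d\in\eta_K^2\mathcal A$. The last assertion is proved in Appendix B. ∎

**Remark 4.** The logarithm in the bound on $D_\Sigma$ is necessary. We do not know whether the second logarithm in the bound on $\mathcal D$ is.

### C. A Square-Root Law

With fixed pairs, a schedule can no longer use cross links, and much larger gains become possible. Let $G$ be the conflict graph, in which distinct users $i,j$ are adjacent if $i\in N_j$ or $j\in N_i$. The schedulable sets are the independent sets of $G$. Avoidance thus has symmetric DoF $1/\chi_f(G)$, and its sum DoF is the independence number $\operatorname{ind}(G)$. Let $d_{\rm sym}=\sup\{d:(d,\dots,d)\in\mathcal D\}$.

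**Theorem 3.** *In either mode, every topology, every $d\in\mathcal D$ and every $p\in[0,1]$ satisfy*

$$\big((p\,d_j-p^2)^+\big)_{j\in[K]}\in\mathcal A.\tag{8}$$

*In particular, avoidance achieves the symmetric DoF $d_{\rm sym}^2/4$. With fixed pairs,*

$$d_{\rm sym}\le\frac2{\sqrt{\chi_f(G)}},\qquad D_\Sigma\le2\sqrt{K\operatorname{ind}(G)}.\tag{9}$$

*For all integers $c,m\ge1$, there is a fixed-pair topology with $K=cm^2$, $\chi_f(G)=m^2$ and $\operatorname{ind}(G)=c$ on which a repetition scheme achieves one quarter of each bound in (9).*

**Remark 5.** With fixed pairs, the gain in symmetric or sum DoF over avoidance is therefore at most $2\sqrt K$. When $K$ is a square, it can be as large as $\sqrt K/2$.

We use Edmonds' polymatroid intersection theorem [12], [13, Ch. 46]. Let $f_1,f_2$ be nondecreasing submodular functions on the subsets of a finite set $E$, both zero on the empty set. Write $x(U)=\sum_{e\in U}x(e)$. The theorem states that

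$$\max\big\{x(E):x\ge0,\ x(U)\le\min(f_1(U),f_2(U))\ \ \forall U\subseteq E\big\}=\min_{U\subseteq E}\big(f_1(U)+f_2(E\setminus U)\big).\tag{10}$$

*Proof of Theorem 3.* Take a code satisfying (3) and apply Lemma 3. Every link now has $b_{ji}=L$. Let $\Omega=[n]\times[L]$. For $\omega=(t,\ell)\in\Omega$, put $X_{i,\omega}=\lfloor2^\ell X_i(t)\rfloor$, and let

$$T_j=\{(t,\ell)\in\Omega:\ell\le L-s_j(t)\}.$$

The view $V_j$ and the tuple $X_{N_j,T_j}$ determine each other.

For $A\subseteq T_j$, set $s(t)=L-\max\{\ell:(t,\ell)\in A\}$. Then $s\ge s_j$ and $|s|-|s_j|\le|T_j\setminus A|$. Also, $X_{N_j,A}$ determines $V_j^s$. Hence (C2) gives

$$H(W_j\mid X_{N_j,A})\le|T_j\setminus A|+\delta.\tag{11}$$

We claim that, for all $S\subseteq[K]$ and all $A_j\subseteq T_j$,

$$H\big((X_{Q_j,A_j})_{j\in S}\big)\ge\sum_{j\in S}\big(m_j-|T_j\setminus A_j|\big)-2K\delta.\tag{12}$$

With cooperation, this follows from (11) and the bound $H(W_S)\ge\sum_{j\in S}m_j-\delta$, which is a consequence of (C1).

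With fixed pairs, let $W_{-j}$ be the messages other than $W_j$. They determine all inputs other than $X_j$. By the chain rule, the left side of (12) is at least

$$\sum_{j\in S}H(X_{j,A_j}\mid W_{-j})=\sum_{j\in S}H(X_{N_j,A_j}\mid W_{-j}).$$

The $j$th term is at least $H(W_j\mid W_{-j})-H(W_j\mid X_{N_j,A_j})$. By (C1) and (11), this is at least $m_j-|T_j\setminus A_j|-2\delta$. The claim follows.

Next we distribute each message over transmitters and levels. On $E=\{(j,i,\omega):i\in Q_j,\ \omega\in T_j\}$, define

$$f_1(U)=H\big(X_{i,\omega}:(j,i,\omega)\in U\big),$$

$$f_2(U)=\sum_j\min\big(m_j,\ |\{\omega:(j,i,\omega)\in U\text{ for some }i\}|\big).$$

Both functions satisfy the hypotheses of (10). Given $U$, let $A_j$ consist of the $\omega\in T_j$ such that $(j,i,\omega)\in U$ for all $i\in Q_j$. Then

$$f_2(E\setminus U)=\sum_j\min(m_j,|T_j\setminus A_j|).$$

Applying (12) with $S=\{j:|T_j\setminus A_j|<m_j\}$ shows that

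$$f_1(U)+f_2(E\setminus U)\ge\sum_jm_j-2K\delta.$$

Let $x$ attain the maximum in (10), and extend it by zero outside $E$. The function $f_2$ limits the total weight of receiver $j$ to $m_j$, and its weight at any one $\omega$ to $1$. Consequently,

$$\sum_{i,\omega}x(j,i,\omega)\ge m_j-2K\delta,\qquad\sum_ix(j,i,\omega)\le1.\tag{13}$$

The function $f_1$, together with (7), limits the weight that receiver $j$ hears:

$$\sum_{\omega\in T_j}\ \sum_{k}\ \sum_{i\in N_j}x(k,i,\omega)\le H(V_j)\le nL+\delta.\tag{14}$$

We now draw a random schedule. Choose $\omega\in\Omega$ uniformly. Given $\omega$, each receiver $j$ independently nominates at most one transmitter, choosing $i$ with probability $p\,x(j,i,\omega)$. Keep $j$ if it makes a nomination and no other receiver nominates a transmitter in $N_j$.

The kept set is schedulable. By the union bound, (13) and (14),

$$\begin{aligned}\Pr(j\text{ is kept})&\ge\frac1{nL}\sum_{\omega\in T_j}p\sum_ix(j,i,\omega)\Big(1-p\sum_{k\ne j}\sum_{i'\in N_j}x(k,i',\omega)\Big)\\&\ge\frac{p(m_j-2K\delta)-p^2(nL+\delta)}{nL}.\end{aligned}$$

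The vector of these probabilities lies in $\mathcal A$. Along rate tuples defining $d$, we have $\delta/(nL)\to0$ and $m_j/(nL)\ge R_j/L\to d_j$. This proves (8).

The choice $p=d_{\rm sym}/2$ gives the statements on symmetric DoF. Summing (8) with $p=\sum_jd_j/(2K)$ gives the second bound in (9). Both choices are admissible because $d_j\le1$.

For the last assertion, index $m^2$ users by pairs $(t,u)\in[m]^2$. Let receiver $(t,u)$ hear exactly the transmitters

$$(t,u')\text{ with }u'\le u,\qquad\text{and}\qquad(t',u')\text{ with }t'\ne t,\ u'\ge u.$$

Of any two users, at least one hears the other. The conflict graph is therefore complete.

Use $2m$ slots, and let user $(t,u)$ send the same symbol in slots $t$ and $m+u$. In slot $m+u'$ with $u'<u$, receiver $(t,u)$ hears only user $(t,u')$, so it recovers that symbol. In slot $t$, it hears only these symbols and its own, so it recovers its own.

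Replacing symbols by long Gaussian codewords and decoding successively gives every user $1/(2m)$ DoF. Now take $c$ disjoint copies of this topology. ∎

## V. Conclusion

We bounded what arbitrary codes can gain from rank loss in fast-fading networks with single-antenna receivers and no channel realizations at the transmitters. If the baseline may choose the serving transmitters, the largest gain in sum GDoF is of order $\log K$, for arbitrary link strengths. On topologies with fixed pairs, the largest gain in symmetric or sum DoF is of order $\sqrt K$. Both converses come from the single entropy condition (C2).

The exact constants remain open. Our argument needs fresh coefficients in every slot, and it makes no claim about longer coherence times.

## Appendix A: Proof of the Last Assertion of Theorem 1

We adapt the tree construction of [3] to a baseline that may choose its transmitters. Let $k=\lfloor\log K\rfloor$, and take a complete binary tree of depth $k$. Put a receiver at every leaf and a transmitter at every node. A node $v$ of depth $\ell$ reaches the leaves of its subtree with strength $\beta_v=2^{-\ell}$, and reaches no other receiver. The remaining $K-2^k$ receivers hear nothing.

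Let all nodes transmit at full power, and let each receiver decode along its path, starting at the root. A node of depth $\ell<k$ carries $2^{-\ell-1}$ GDoF, and a leaf carries $2^{-k}$. Assigning each stream to one receiver that decodes it gives $D_\Sigma\ge1+k/2$.

Now fix a TIN configuration. Let $y_v=(\beta_v-r)^+$ if $v$ is used with back-off $r$, and let $y_v=0$ otherwise. Let $z_v$ be the largest value of $y$ on the proper ancestors of $v$. Let $\Phi(v)$ be the total GDoF delivered by the nodes in the subtree of $v$. We show by induction that

$$\Phi(v)\le(\beta_v-z_v)^+.$$

Node $v$ itself delivers at most $(y_v-z_v)^+$, which settles the case of a leaf. For an internal node, put $z'=\max(y_v,z_v)$. The induction hypothesis for its two children gives

$$\Phi(v)\le z'-z_v+(\beta_v-2z')^+.$$

If $z_v\ge\beta_v$, the right side is zero. Otherwise $z'\le\beta_v$, and the right side is at most $\beta_v-z_v$.

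At the root we get $D_{\rm TIN}\le1$, and the root alone achieves $1$. ∎

## Appendix B: Proof of the Last Assertion of Theorem 2

It suffices to treat $c=1$ and take disjoint copies. Number the receivers $0,\dots,K-1$, where $K=2^k$. For each $a$ in this range, introduce a transmitter $a^\rightarrow$ heard by the receivers $j\ge a$, and a transmitter $a^\leftarrow$ heard by the receivers $j\le a$.

Two transmitters of the same direction have nested audiences, so an induced matching cannot contain both. The transmitters $0^\leftarrow$ and $(K-1)^\rightarrow$ can be used together. Thus $\nu=2$.

For each dyadic interval $I\subseteq\{0,\dots,K-1\}$ with $|I|\ge2$, take $|I|/2$ independent symbols $w_{I,q}$, indexed by the residues $q$ modulo $|I|/2$. There are $kK/2$ symbols in all.

Use $2K$ slots, labeled $(x,\rightarrow)$ and $(x,\leftarrow)$ for $0\le x<K$. For every such interval $I$ containing $x$:

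- transmitter $(\min I)^\rightarrow$ sends $w_{I,x}$ in slot $(x,\rightarrow)$;
- transmitter $(\max I)^\leftarrow$ sends $w_{I,x}$ in slot $(x,\leftarrow)$.

A transmitter with several symbols in one slot sends their sum.

We show that receiver $j$ recovers all symbols of every interval $I$ containing $j$, working from large intervals to small ones. Suppose $j$ is in the left half of $I$, and consider slot $(x,\rightarrow)$ with $x$ in the right half. Smaller dyadic intervals containing $x$ begin to the right of $j$, so their symbols are not heard. Larger ones contain $j$, so their symbols are already known. Receiver $j$ therefore recovers $w_{I,x}$. As $x$ runs over the right half, it meets every residue. If $j$ is in the right half of $I$, the symmetric argument uses the slots $(x,\leftarrow)$.

Replace the symbols by long Gaussian codewords of rate $\lambda-O(1)$, scaled to meet the power constraint, and decode successively. Assign each codeword to one receiver in its interval. The sum DoF is

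$$\frac{kK/2}{2K}=\frac k4=\frac\nu8\log\frac{2K}\nu.\qquad∎$$
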